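# On the Number of Rounds in Exact Learning of Monotone DNF from Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many membership queries a randomized algorithm needs to learn an $s$-term monotone DNF with terms of size at most $r$ ($s$-term $r$-MDNF) in a given number of rounds. Equivalently, we determine the cost of finding a hidden hypergraph by a multi-stage pooling experiment. Our lower and upper bounds match up to a factor $O(\log n)$, where $n$ is the number of variables.

For constant $r\ge2$, the cost is $s^r$ in one round and $s^{r^2/(r+1)}$ in two. In three rounds it is $s^{(r+1)/2}$ for odd $r$ and $s^{(r+1)/2-1/r}$ for even $r$. In four or more rounds it is $s^{r/2}$. So for every $r\ge3$, exactly four rounds are needed to match full adaptivity. For constant $s\ge2$, the cost is $r^s$ in one round, $r^{s^2/(s+1)}$ in two, and $r^{s-1}$ in three or more.

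## 1 Introduction

Abasi, Bshouty and Mazzawi [2] gave adaptive algorithms for learning $s$-term $r$-MDNF from membership queries, and asked for the complexity of non-adaptive learning. For constant $r$, the two models differ quadratically. We ask how much adaptivity is needed to obtain this saving, and what each round contributes.

### 1.1 Learning a Hypergraph in Stages

The terms of a monotone DNF are the edges of a hypergraph, and a membership query asks whether a set of vertices contains an edge. In the chemical application [4, 5], vertices are reagents, edges are minimal reacting sets, and a query is a test tube. Many tubes can be prepared together, but each batch takes time. The number of batches, or *rounds*, therefore matters along with the number of queries.

### 1.2 Previous Results

For $r=1$ the problem is group testing, where two rounds are as good as full adaptivity up to a constant factor [9].

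For graphs with $s$ edges, Abasi and Bshouty [1], building on [5], gave Monte Carlo algorithms with $O(s^{4/3}\log n)$ queries in two rounds and $O(s\log n)$ queries in three. They also proved lower bounds for one-round algorithms and for two-round Las Vegas algorithms.

For general constant $r$, Angluin and Chen [4] proved that every algorithm needs $\Omega(s^{r/2})$ queries. Their algorithm for almost uniform hypergraphs, applied after the one-variable terms are found, asks $s^{r/2}\operatorname{polylog}n$ queries in $O(\log^2s)$ rounds. The randomized algorithm of [2] asks $O(s^{r/2+1}\log s+s\log n)$ queries and finds the terms one at a time.

For constant $s$, the paper [2] gives a lower bound of $\Omega(r^{s-1})$ and an adaptive algorithm with $O(r^{s-1}+r\log n)$ queries.

Almost optimal deterministic one-round algorithms appear in [3, 7]. Multi-stage learning with both $r$ and $s$ fixed is studied in [10], and the number of rounds needed for hypermatchings in [6].

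### 1.3 Our Results

As in [2], there are two cases: constant $s$ with large $r$, and constant $r$ with large $s$. Define $Q_k$ by the following table.

| Rounds $k$ | $s\ge2$ constant | $r\ge3$ constant, odd | $r\ge2$ constant, even |
|---|---|---|---|
| $1$ | $r^s$ | $s^r$ | $s^r$ |
| $2$ | $r^{s^2/(s+1)}$ | $s^{r^2/(r+1)}$ | $s^{r^2/(r+1)}$ |
| $3$ | $r^{s-1}$ | $s^{(r+1)/2}$ | $s^{(r+1)/2-1/r}$ |
| $4$ or more, or unlimited | $r^{s-1}$ | $s^{r/2}$ | $s^{r/2}$ |

**Theorem 1.** *Let $n\ge rs$. In each case of the table, every $k$-round randomized algorithm that learns $s$-term $r$-MDNF with probability at least $3/4$ asks $\Omega(Q_k)$ queries. There is a polynomial-time $k$-round algorithm that asks $O(Q_k\log n)$ queries and succeeds with probability at least $9/10$.*

The one-round upper bounds are standard, and the lower bounds in the last row are from [2, 4]. The new results are the two- and three-round lower bounds and the matching two-, three- and four-round algorithms, outside the case of graphs.

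For constant $r$, a second round saves less than a factor of $s$. When $r$ is large, almost all the benefit of adaptivity arrives with the third round. For $r\ge3$, the fourth round saves a further polynomial factor, and later rounds do not change the exponent.

One extra round makes the dependence on $n$ additive.

**Corollary 2.** *In $k+1$ rounds, $O(Q_k\log(rs)+rs\log n)$ queries suffice. In particular, for constant $r\ge2$, five rounds and $O(s^{r/2}\log s+s\log n)$ queries suffice.*

Here is why a bounded number of rounds is enough. The obstacle to random querying is a set that is one variable short of many unknown terms. A random query containing such a set is almost always positive, unless it is very sparse. These obstacles can be nested to depth about $r$.

However, terms of size up to about $r/2$ can be found by exhaustive search. Every remaining obstacle then has at least about $r/2$ variables, and once it is located, exhaustive search over its supersets is affordable. The fourth round is needed because an obstacle can imitate a true term, or hide behind a weaker obstacle.

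## 2 Definitions and Notations

We identify an assignment with the set $X\subseteq[n]$ of variables that it sets to $1$. The *terms* of a monotone function $f$ are the minimal sets $X$ with $f(X)=1$. A variable is *relevant* if it lies in a term.

We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. The conjunction and disjunction of the variables of $A$ are $\mathrm{AND}(A)$ and $\mathrm{OR}(A)$. A *$p$-random subset* contains each element independently with probability $p$.

Throughout, $n\ge rs$, one of $r,s$ is a constant that is at least $2$, and the other is sufficiently large. Hidden constants and exponents of running times may depend on the constant parameter.

### 2.1 Learning Model

The learner knows $n$, $r$ and $s$. In each round it submits a family of sets $X$ and receives the values $f(X)$. The family may depend on its coins and on answers from earlier rounds. We count queries in the worst case. An algorithm stops if an unlucky event would make it exceed its stated bound.

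*With high probability* (w.h.p.) means with probability at least $1-n^{-C}$, where $C$ can be made any constant by increasing sample sizes by a constant factor. Our algorithms make $n^{O(1)}$ procedure calls, each with fresh coins. We may therefore assume that all their w.h.p. guarantees hold together.

### 2.2 Free Sets and Degrees

A set $I$ is *free* if $f(I)=0$. It is *certified* if it lies inside a query with answer $0$. Suppose every free set of size at most $r$ is certified. Then the terms are exactly the minimal uncertified sets of size at most $r$. This is the independent covering principle of [4].

Let $h$ be a set of terms already known to the learner. Define

$$d_h(D)=\bigl|\{v\notin D: D+v\text{ is a term not in }h\}\bigr|,\qquad \lambda_h(I)=\max_{D\subseteq I}d_h(D).$$

We write $d=d_\emptyset$. Each term is counted at most $r$ times, so

$$\sum_D d(D)\le rs. \tag{1}$$

## 3 Lower Bounds

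### 3.1 General Lower Bound

We hide the target in layers, so that each round uncovers at most one layer. Layered constructions are also used in [6].

A *$k$-ladder with error $\epsilon$* is a jointly distributed sequence $f_1,\dots,f_{k+1}$ of $s$-term $r$-MDNF with two properties. First, $f_k\ne f_{k+1}$ always. Second, for every $i\le k$, every $X$ and every value of $f_{i-1}$,

$$\Pr\bigl[f_i(X),\dots,f_{k+1}(X)\text{ are not all equal}\mid f_{i-1}\bigr]\le\epsilon .$$

For $i=1$ there is no conditioning.

**Lemma 3.** *If such a ladder exists, every $k$-round algorithm with success probability at least $3/4$ asks at least $1/(2k\epsilon)$ queries.*

*Proof.* Suppose the algorithm asks at most $q$ queries, and fix its coins. Let $\mathcal Q_1$ be its first-round queries. For $i\ge2$, let $\mathcal Q_i$ be its round-$i$ queries on the target $f_{i-1}$. This family is determined by $f_{i-1}$. So with probability at least $1-kq\epsilon$, the functions $f_i,\dots,f_{k+1}$ agree on $\mathcal Q_i$ for every $i$.

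In that event, the runs on $f_i,\dots,f_{k+1}$ coincide through round $i$. This holds for $i=1$. If it holds for $i-1$, then the runs on $f_{i-1},\dots,f_{k+1}$ all ask $\mathcal Q_i$, and those on $f_i,\dots,f_{k+1}$ receive the same answers.

The runs on $f_k$ and $f_{k+1}$ then have the same output, so at most one is correct. Averaging over the ladder and the coins gives $3/2\le1+kq\epsilon$. ∎

In our ladders, the named sets are disjoint and are placed in $[n]$ by a uniformly random injection. They always use at most $rs$ variables.

We use the following estimate repeatedly. Suppose that, given $A\cup B$, the partition into $A$ and $B$ is uniform among those with the prescribed sizes. Then for a fixed $X$,

$$\Pr[A\subseteq X,\ B\cap X=\emptyset]\le\binom{|A|+|B|}{|A|}^{-1}\le\frac{|A|!}{|B|^{|A|}}, \tag{2}$$

because at most one partition of $A\cup B$ has this property.

### 3.2 One and Two Rounds

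**Theorem 4.** *Let $b$ be the constant one of $r,s$, and let $N$ be the other. One round requires $\Omega(N^b)$ queries, and two rounds require $\Omega(N^{b^2/(b+1)})$ queries.*

*Proof.* First let $(b,N)=(r,s)$, and let $|S|=\lfloor N/5\rfloor$.

For one round, take $|C|=b$, $f_1=\mathrm{OR}(S)$ and $f_2=f_1\vee\mathrm{AND}(C)$. These differ on $X$ only if $X$ contains $C$ and avoids $S$. By (2), the error is $O(N^{-b})$.

For two rounds, take $|C|=b-1$, $|P|=t=\lceil N^{b/(b+1)}\rceil$ and one more variable $w$. Put

$$\begin{aligned}
f_1&=\mathrm{OR}(S),\\
f_2&=f_1\vee\bigl(\mathrm{AND}(C)\wedge\mathrm{OR}(P)\bigr),\\
f_3&=f_1\vee\bigl(\mathrm{AND}(C)\wedge\mathrm{OR}(P+w)\bigr).
\end{aligned}$$

If these disagree on $X$, then $X$ avoids $S$ and contains $C+v$ for some $v\in P+w$. This has probability $O(t/N^b)$. If $f_2(X)\ne f_3(X)$, then $X$ contains $C+w$ and avoids $P$. Given $f_1$, this has probability $O(t^{-b})$. Both bounds are $O(N^{-b^2/(b+1)})$.

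For $(b,N)=(s,r)$, use the same constructions and replace each function $g$ by its dual $X\mapsto1-g([n]\setminus X)$. This preserves the error. The dual of $f_3$ is

$$\mathrm{AND}(S)\wedge\bigl(\mathrm{OR}(C)\vee\mathrm{AND}(P+w)\bigr).$$

It has at most $b$ terms, each of size at most $N$, and so do the other duals. In both cases Lemma 3 applies. ∎

### 3.3 Three Rounds

For odd $r$, one of many apparent terms will be fake.

**Theorem 5.** *For constant $r=2a+1\ge3$, three rounds require $\Omega(s^{a+1})$ queries.*

*Proof.* Let $m=\lfloor s/5\rfloor$. Take sets $S,P$ of size $m$, sets $D_1,\dots,D_m$ of size $a+1$, and a set $E$ of size $a$. Put

$$\begin{aligned}
f_1&=\mathrm{OR}(S)\vee\bigvee_{i\ge2}\mathrm{AND}(D_i),\\
f_2&=f_1\vee\mathrm{AND}(D_1),\\
f_3&=f_1\vee\bigl(\mathrm{AND}(D_1)\wedge\mathrm{OR}(P)\bigr),\\
f_4&=f_3\vee\mathrm{AND}(D_1\cup E).
\end{aligned}$$

These are $s$-term $r$-MDNF, and $f_3\ne f_4$.

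If $f_1,\dots,f_4$ disagree on $X$, then $X$ contains $D_1$ and avoids $S$. This has probability $O(s^{-a-1})$.

If $f_2,f_3,f_4$ disagree on $X$, then $X$ contains $D_1$ and avoids $P$. Given $f_1$, this also has probability $O(s^{-a-1})$.

Finally, if $f_3(X)\ne f_4(X)$, then $D_1$ is the only $D_i$ inside $X$. Given $f_2$, the set $D_1$ is uniform among $m$ known sets, so this has probability at most $1/m$. Moreover, $X$ must contain $E$ and avoid $P$. Given $f_2$ and $D_1$, this has probability $O(s^{-a})$.

The ladder therefore has error $O(s^{-a-1})$. ∎

For even $r$, a strong obstacle will lie behind one of many weak ones.

**Theorem 6.** *For constant $r=2a\ge4$, three rounds require $\Omega(s^{(r+1)/2-1/r})$ queries.*

*Proof.* Let $m=\lfloor s/5\rfloor$, $t=\lceil s^{1/2+1/r}\rceil$ and $\ell=\lfloor m/t\rfloor$. Take sets $S,P$ of size $m$, sets $C_1,\dots,C_\ell$ of size $a$, sets $P_1,\dots,P_\ell$ of size $t$, a set $E$ of size $a-1$, and a variable $w$. Put

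$$\begin{aligned}
f_2&=\mathrm{OR}(S)\vee\bigvee_i\bigl(\mathrm{AND}(C_i)\wedge\mathrm{OR}(P_i)\bigr)\vee\bigvee_{i<j}\mathrm{AND}(C_i\cup C_j),\\
f_3&=f_2\vee\bigl(\mathrm{AND}(C_1\cup E)\wedge\mathrm{OR}(P)\bigr),\\
f_4&=f_2\vee\bigl(\mathrm{AND}(C_1\cup E)\wedge\mathrm{OR}(P+w)\bigr).
\end{aligned}$$

Obtain $f_1$ from $f_2$ by deleting the terms that contain $C_1$. Since $\ell t\le m$ and $\ell^2\le m$, each function has at most $4m+1\le s$ terms. All terms have size at most $r$, and $f_3\ne f_4$.

If $f_1,\dots,f_4$ disagree on $X$, then $X$ avoids $S$ and contains a term that includes $C_1$. So $X$ contains $C_1+v$, where $v$ is in $P_1$, or is a designated element of $E$ or of some $C_j$ with $j\ge2$. There are $t+\ell\le2t$ choices of $v$. The probability is thus $O(t/s^{a+1})$.

If $f_2,f_3,f_4$ disagree on $X$, then $X$ contains $C_1\cup E$ and avoids $P_1$. Given $f_1$, this has probability $O(t^{-(r-1)})$.

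If $f_3(X)\ne f_4(X)$, then $f_2(X)=0$, so $X$ contains at most one $C_i$. That set must be $C_1$. Given $f_2$, this has probability at most $1/\ell$. Moreover, $X$ must contain $E+w$ and avoid $P$. Given $f_2$ and $C_1$, this has probability $O(s^{-a})$. The product is $O(t/s^{a+1})$.

By the choice of $t$, all three bounds are $O(s^{-(r+1)/2+1/r})$. ∎

### 3.4 Any Number of Rounds

We recall the constructions of [2, 4]. For constant $s$, let $g$ have $s-1$ disjoint terms of size $\lfloor r/s\rfloor$. For constant $r$, let the terms of $g$ be the edges of $r$ disjoint cliques, each on $\lfloor\sqrt{s/r}\rfloor$ vertices.

On its relevant variables, $g$ has $\Omega(r^{s-1})$ or $\Omega(s^{r/2})$ maximal free sets $J$, respectively. Each has size at most $r$. A query distinguishes $g$ from $g\vee\mathrm{AND}(J)$ for at most one $J$. Choosing $J$ uniformly gives the remaining lower bounds of Theorem 1.

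## 4 Optimal Algorithms for Monotone DNF

Two queries in the first round detect a constant target, so assume that $f$ is not constant.

### 4.1 The Case $r>s$

Here $s$ is constant. To *test* $Z$ means to query $[n]\setminus Z$. The answer tells whether $Z$ is a *transversal*, that is, whether it meets every term.

The minimal transversals have size at most $s$ and determine $f$. Once they are known, the terms can be computed in polynomial time by simulating Algorithm I of [2].

The procedure **Scan**$(W,t,j)$ tests $O(t^j\log n)$ independent $\frac1{2t}$-random subsets of $W$.

**Lemma 7.** *If every term has at most $t$ variables in $W$, then w.h.p. Scan$(W,t,j)$ determines all transversals of size at most $j$ inside $W$.*

*Proof.* Let $I\subseteq W$ have size at most $j$ and miss a term $M$. A tested set contains $I$ and misses $M$ with probability at least $(2t)^{-j}/2$. So w.h.p. every such $I$ lies inside a tested non-transversal. No transversal does. ∎

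In particular, Scan$([n],r,s)$ learns $f$ in one round with $O(r^s\log n)$ queries.

Call a minimal transversal of size exactly $s$ a *key*. Each element of a minimal transversal is its only element in some term. So if a key exists, then $f$ has exactly $s$ terms $M_1,\dots,M_s$. Let $P_i$ be the set of variables that lie in $M_i$ and in no other term. The keys are exactly the sets consisting of one variable from each $P_i$. Put $\rho=\max_i|P_i|$.

Given a key $K=\{v_1,\dots,v_s\}$, one round of $O(r\log n)$ queries finds $f$. Indeed, setting $K-v_i$ to zero leaves only the term containing $v_i$, and Scan with $j=1$ finds this term.

To *probe* $Z$, test $Z$ and $O(\log n)$ uniformly random subsets of it. If $Z$ is a transversal, take the intersection of the transversals among these sets, and report it if it has size $s$.

**Lemma 8.** *W.h.p. a probe reports only a key, and it does report one if the relevant variables of $Z$ form a key.*

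*Suppose a key exists, $W$ contains every $P_i$, and every term has at most $t$ variables in $W$. Then the relevant variables of a $\frac1{2t}$-random subset of $W$ form a key with probability at least $\rho(4t)^{-s}$.*

*Proof.* If $Z-v$ is a transversal, it contains one of size at most $s$. A random subset of $Z$ contains that transversal and omits $v$ with probability at least $2^{-s-1}$. So w.h.p. the intersection consists exactly of those $v$ that are the only element of $Z$ in some term. If there are $s$ such variables, they form a key. This proves the first statement.

For the second, there are at least $\rho$ keys, and $W$ has at most $st$ relevant variables. Each key is the relevant part of the random set with probability at least $(2t)^{-s}(1-\frac1{2t})^{st}\ge(4t)^{-s}$. These events are disjoint. ∎

Let $W^*$ be the set of variables that lie in at most one term.

**Lemma 9.** *From the transversals of size at most $s-1$, one can compute a set $W(K)$ for every $s$-set $K$, so that $W(K)=W^*$ whenever $K$ is a key. There are at most $2^{2^s}$ distinct sets $W(K)$.*

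*Proof.* Let $W(K)$ consist of those $v$ for which no set $K'+v$, with $K'\subseteq K$ and $|K'|\le s-2$, is a transversal. For a key $K$, this says that $v$ lies in at most one term. For any $K$, whether $v\in W(K)$ depends only on which terms contain $v$. This gives the bound. ∎

We call the distinct sets $W(K)$ *candidates*.

> **Algorithm I (three rounds).**
> 1. Run Scan$([n],r,s-1)$.
> 2. For each candidate $W$ and each power of two $t\le2r$, probe $O(t^{s-1})$ independent $\frac1{2t}$-random subsets of $W$.
> 3. If a key was reported, use it to find $f$. Otherwise output the function determined by the transversals of round 1.

If no key exists, round 1 determines $f$. If one exists, apply Lemma 8 with $W=W^*$ and $\rho\le t<2\rho$. With a large enough constant, round 2 finds a key with probability at least $0.99$. The costs over $t$ form a geometric series, so the total is $O(r^{s-1}\log n)$.

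> **Algorithm II (two rounds).** Let $T=\lceil r^{s/(s+1)}\rceil$.
> 1. Run Scan$([n],r,s-1)$. Probe $O(r^s/T)$ independent $\frac1{2r}$-random subsets of $[n]$.
> 2. If a key was reported, use it to find $f$. Otherwise run round 2 of Algorithm I, together with Scan$(W,T,s)$ for every candidate $W$.

If no key is reported in either round, the output is determined by the transversals of round 1. This is correct when no key exists.

Suppose a key exists. If $\rho>T$, round 1 finds one with probability at least $0.99$, by Lemma 8. If $\rho\le T$ and round 1 finds none, then round 2 finds a key $K$ with probability at least $0.99$. This identifies the candidate $W^*=W(K)$. By Lemma 7, Scan$(W^*,T,s)$ has determined all keys, so all minimal transversals are known.

The total cost is $O((r^s/T+T^s)\log n)=O(r^{s^2/(s+1)}\log n)$.

### 4.2 The Case $r<s$

Here $r$ is constant. By Section 2.2, it suffices to certify every free set of size at most $r$. We first give the procedures that the algorithms share.

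#### 4.2.1 Sampling Around Known Terms

Let $h$ be a set of known terms, and let $\deg(v)$ be the number of its terms that contain $v$. Order the variables by decreasing degree, breaking ties arbitrarily. Obtain $\mathrm{clean}_h(R)$ from $R$ by simultaneously deleting the last variable of every term of $h$ inside $R$. The result contains no term of $h$.

This rule combines the treatment of frequent variables in [2] with the degree ordering used in subgraph listing [8].

**Lemma 10.** *Let $|I|\le r$, and suppose $I$ contains no term of $h$. Let $R\supseteq I$ contain each other variable independently with probability at most $p$. Then*

$$\Pr[I\not\subseteq\mathrm{clean}_h(R)]\le sp^2+r\sqrt{rs}\,p .$$

*Proof.* Terms with at least two variables outside $I$ contribute at most $sp^2$.

Fix $v\in I$. Consider the variables $u$ for which some $M\in h$ has last variable $v$ and $M\setminus I=\{u\}$. There are at most $\deg(v)$ of them. Each has degree at least $\deg(v)$, so there are also at most $rs/\deg(v)$ of them. Hence there are at most $\sqrt{rs}$. A union bound over $v$ and $u$ finishes the proof. ∎

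Fix $c=2^{-r-5}$ and $\gamma=3/c$. For $t\ge\sqrt s$ and $|A|+j\le r$, define the following one-round procedure.

> **Sample**$(h,A,t,j)$. Repeat $O(t^j\log n)$ times: let $R$ be the union of $A$ and a $(c/t)$-random subset of $[n]$, and query $\mathrm{clean}_h(R)$.

A set $I$ is *in range* if $A\subseteq I$ and $|I\setminus A|\le j$. It *passes* if more than half of the draws with $I\subseteq R$ give a query that contains $I$ and has answer $0$. Otherwise it *fails*. A set that passes is certified.

**Lemma 11.** *W.h.p. the following hold for every $I$ in range.*

*(a) If $I$ is free and $\lambda_h(I)\le t$, then $I$ passes.*

*(b) If $d_h(I)\ge\gamma t$, then $I$ fails.*

*Proof.* Put $p=c/t$, and condition on $I\subseteq R$. Call the draw *good* if its query contains $I$ and has answer $0$.

(a) At most $2^rt$ terms outside $h$ have exactly one variable outside $I$. So $R$ contains a term outside $h$ with probability at most $2^rtp+sp^2$. With Lemma 10, the draw is not good with probability at most $2c^2+(2^r+r^{3/2})c<1/8$.

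(b) There are at least $3/p$ variables $u\notin I$ for which $I+u$ is a term outside $h$. The set $R$ misses all of them with probability at most $e^{-3}<1/8$. Otherwise, condition on the first such $u$ in $R$. The term $I+u$ contains no term of $h$. By Lemma 10, it survives cleaning with probability at least $7/8$, and then the answer is $1$. So the draw is good with probability at most $1/4$.

Each set in range lies in a draw with probability at least $p^j$. Chernoff bounds and a union bound over the $n^{O(1)}$ sets give the result. ∎

Since $\lambda_\emptyset\le s$, Sample$(\emptyset,A,s,j)$ determines $f$ on every set in range. We use two special cases.

- **Short**$(j)$ is Sample$(\emptyset,\emptyset,s,j)$. It finds all terms of size at most $j$ with $O(s^j\log n)$ queries.
- **Resolve**$(A)$ is Sample$(\emptyset,A,s,r-|A|)$. It certifies all free supersets of $A$ of size at most $r$ with $O(s^{r-|A|}\log n)$ queries.

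A set is *rejected* by Sample$(h,\emptyset,t,j)$ if it is in range, fails, and contains no term of $h$. By Lemma 11(a), a rejected set contains a term outside $h$ or a set $D$ with $d_h(D)>t$. The learner may be unable to tell which, but it can still cover the rejected sets cheaply.

**Lemma 12.** *Let $\mathcal F$ be a known family of sets of size at most $r$. Suppose each member contains a term of size greater than $b$, or a set $D$ with $|D|\ge b$ and $d(D)>t$.*

*Then, in polynomial time and without queries, one can find $O(s/t)$ sets of size $b$ and $O(s)$ sets of size $b+1$ such that every member of $\mathcal F$ contains one of them.*

*Proof.* Give $b$-sets price $t$ and $(b+1)$-sets price $1$. Choose a $(b+1)$-subset of each term of size greater than $b$, and a $b$-subset of each $D$ as in the statement. By (1), this is a cover of price at most $s+rs$.

Solve the linear relaxation of this covering problem, and keep the sets whose value is at least $2^{-r}$, as in [11]. Each constraint has at most $2^r$ variables, so these sets form a cover. Its price is at most $2^r(r+1)s$. ∎

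We call the result a *$(b,t)$-cover*. If $h$ includes all terms of size at most $b$, then Lemma 12 applies to the sets rejected by Sample$(h,\emptyset,t,j)$.

#### 4.2.2 Locating Sets of High Degree

The next procedure detects sets of high degree in the same round in which it learns the terms that hide them.

**Lemma 13.** *Let $|A|+j\le r-1$ and $1\le t\le s$. There is a one-round procedure **Locate**$(A,j,t)$ that asks $O(s^{j+1}t^{-1}\log n)$ queries and w.h.p. finds:*

- *all terms $M$ with $|M\setminus A|\le j$;*
- *a list of $O(s/t)$ sets of size $|A|+j$ that includes every $D\supseteq A$ of that size with $d(D)\ge t$.*

*Proof.* Run Sample$(\emptyset,A',s,j)$ for all $A'\subseteq A$. This determines $f$ on the downward closed family $\{X:|X\setminus A|\le j\}$, and hence finds the stated terms.

Put $p=c/s$. In the same round, ask $O(s^{j+1}t^{-1}\log n)$ further queries, each the union of $A$ and an independent $p$-random set. Call such a query *unexplained* if its answer is $1$ but it contains no term with $|M\setminus A|\le j$. For a $j$-set $J$ disjoint from $A$, let $\pi(J)$ be the probability that a query contains $J$ and is unexplained.

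Suppose $d(A\cup J)\ge t$. A query contains a given term $(A\cup J)+v$ with probability $p^{j+1}$. Given this, it contains no other term with probability at least $1-sp\ge1/2$. These events are disjoint for different $v$, so

$$\pi(J)\ge tp^{j+1}/2.$$

For arbitrary $J$, let $e(J)$ count the terms with $M\setminus A=J+v$ for some $v\notin J$. An unexplained query that contains $J$ contains one of these terms, or a term with at least two variables outside $A\cup J$. Therefore

$$\pi(J)\le p^j\bigl(e(J)p+sp^2\bigr)=p^{j+1}(e(J)+c).$$

List $A\cup J$ if the observed frequency of this event is at least $tp^{j+1}/4$. By Chernoff bounds, w.h.p. every required set is listed, and every listed set has $\pi(J)\ge tp^{j+1}/8$. The latter implies $e(J)\ge t/16$. Since $\sum_Je(J)\le rs$, the list has at most $16rs/t$ members. ∎

In the rest of Section 4.2, we omit constant factors and the common factor $\log n$ from all costs. The letter $I$ denotes a free set of size at most $r$.

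#### 4.2.3 One and Two Rounds

Short$(r)$ learns $f$ in one round at cost $s^r$. The two-round algorithm extends the exponent $4/3$ of [1] to every rank.

> **Algorithm III (two rounds).** Let $t=s^{r/(r+1)}$.
> 1. Run Locate$(\emptyset,r-1,t)$. Let $h$ be the terms found.
> 2. Resolve every listed set. Run Sample$(h,\emptyset,t,r)$.

If $I$ contains a listed set, it is certified by Resolve. Otherwise $\lambda_h(I)<t$, because all terms outside $h$ have size $r$. Then $I$ passes. The cost is

$$s^r/t+(s/t)s+t^r=O(s^{r^2/(r+1)}).$$

#### 4.2.4 Three Rounds

> **Algorithm IV (three rounds, $r=2a+1\ge3$).**
> 1. Run Short$(a+1)$. Let $h$ be the terms found.
> 2. Run Sample$(h,\emptyset,\sqrt s,r)$.
> 3. Resolve every member of an $(a+1,\sqrt s)$-cover of the rejected sets.

Every $I$ either passes in round 2 or contains a member of the cover. The three rounds cost

$$s^{a+1},\qquad s^{r/2},\qquad \sqrt s\cdot s^a+s\cdot s^{a-1}.$$

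The total is $O(s^{(r+1)/2})$.

> **Algorithm V (three rounds, $r=2a\ge4$).** Let $t=s^{1/2+1/r}$.
> 1. Run Short$(a)$. Let $h$ be the terms found.
> 2. Run Sample$(h,\emptyset,\sqrt s,r)$ and Sample$(h,\emptyset,t,r-1)$. Let $\mathcal F_0$ and $\mathcal F_1$ be their families of rejected sets.
> 3. Run Sample$(h,D,\gamma t,r-|D|)$ for every $D$ in an $(a,\sqrt s)$-cover of $\mathcal F_0$. Resolve every member of an $(a,t)$-cover of $\mathcal F_1$.

Suppose $I$ is not certified in round 2. Then $I\in\mathcal F_0$, so it contains a member $D$ of the first cover. If $\lambda_h(I)\le\gamma t$, it passes in the call for $D$.

Otherwise some $D'\subseteq I$ has $d_h(D')>\gamma t$. This set is free and has size at most $r-1$. By Lemma 11(b), it belongs to $\mathcal F_1$. So $I$ contains a member of the second cover and is certified by Resolve.

The first two rounds cost $s^a+t^{r-1}$. The third costs

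$$\sqrt s\,t^a+st^{a-1}+(s/t)s^a+s\cdot s^{a-1}.$$

Here $\sqrt s\,t^a=s^{a/2+1}\le s^a$ and $st^{a-1}\le s^a$. The dominant terms are

$$t^{r-1}=s^{a+1}/t=s^{(r+1)/2-1/r}.$$

For $r=2$, the three-round bound for graphs is in [1]. We include a proof that allows terms of size one.

In round 1, run Short$(1)$ to obtain $h$. In round 2, run Sample$(h,\emptyset,t,1)$ for $t=\sqrt s,2\sqrt s,\dots$, up to the first value that is at least $s$. For each free $\{v\}$, let $t_v$ be the least value at which it passes. By Lemma 11, $d(\{v\})<\gamma t_v$, and $d(\{v\})>t_v/2$ whenever $t_v>\sqrt s$.

In round 3, run Sample$(h,\emptyset,\gamma\sqrt s,2)$, together with Sample$(h,\{v\},\gamma t_v,1)$ for each $v$ with $t_v>\sqrt s$. A free pair $\{u,v\}$ with $t_u\le t_v$ has $\lambda_h<\gamma t_v$, so it passes in one of these calls. By (1), the total cost is $O(s)$.

#### 4.2.5 Four Rounds

For odd $r$, only the first round of Algorithm IV costs more than $s^{r/2}$. We replace it by a cheaper search for suspected terms, and verify the suspects while sampling.

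> **Algorithm VI (four rounds, $r=2a+1\ge3$).**
> 1. Run Locate$(\emptyset,a,\sqrt s)$. Let $h_1$ be the terms found and $\mathcal L$ the list.
> 2. Run Sample$(\emptyset,C,s,1)$ for every $C\in\mathcal L$. Let $h_2$ consist of $h_1$ and all terms $C+v$ with $C\in\mathcal L$. Also run Sample$(h_1,\emptyset,\sqrt s,a+1)$. Call a rejected $(a+1)$-set a *suspect* if it contains no member of $\mathcal L$.
> 3. Query every suspect. Run Sample$(h_2,\emptyset,\sqrt s,r)$. Let $\mathcal F$ consist of its rejected sets that contain no term of size $a+1$.
> 4. Resolve every member of an $(a+1,\sqrt s)$-cover of $\mathcal F$.

**Lemma 14.** *W.h.p. Algorithm VI learns $f$ at cost $O(s^{r/2})$.*

*Proof.* The set $h_1$ consists of all terms of size at most $a$. So an $(a+1)$-set is a term exactly when its value is $1$ and it contains no term of $h_1$. Thus round 2 determines $h_2$.

A suspect $D$ is a term or is free. If it is free, then $\lambda_{h_1}(D)>\sqrt s$. Its subsets of size less than $a$ have $d_{h_1}=0$. Its subsets of size $a$ are unlisted, so they have degree less than $\sqrt s$. Hence $d(D)>\sqrt s$. By (1), there are $O(s)$ suspects.

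Every term of size $a+1$ outside $h_2$ is a suspect, since a term never passes. After round 3, the learner therefore knows all terms of size at most $a+1$ and can compute $\mathcal F$.

Every $D$ of size at most $a$ has $d_{h_2}(D)<\sqrt s$. So each member of $\mathcal F$ contains a term of size at least $a+2$, or a set of size at least $a+1$ and degree greater than $\sqrt s$. Lemma 12 gives the cover used in round 4. Every $I$ either passes in round 3 or contains a member of this cover.

The four rounds cost, respectively,

$$s^{a+1/2},\qquad s^{3/2}+s^{(a+1)/2},\qquad s+s^{r/2},\qquad \sqrt s\cdot s^a+s\cdot s^{a-1}.$$

Each is $O(s^{r/2})$. ∎

For even $r$, the extra round is used to search behind each weak obstacle.

> **Algorithm VII (four rounds, $r=2a\ge4$).**
> 1. Run Short$(a)$. Let $h$ be the terms found.
> 2. Run Sample$(h,\emptyset,\sqrt s,r)$. Compute an $(a,\sqrt s)$-cover of the rejected sets. Let $\mathcal A$ be its $a$-sets and $\mathcal B$ its $(a+1)$-sets.
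> 3. Resolve every member of $\mathcal B$. Run Locate$(C,a-1,\sqrt s)$ for every $C\in\mathcal A$. Let $h'$ consist of $h$ and the terms found by Locate, and let $\mathcal L$ be the union of the lists.
> 4. Resolve every member of $\mathcal L$. Run Sample$(h',\emptyset,\gamma\sqrt s,r)$.

**Lemma 15.** *W.h.p. Algorithm VII learns $f$ at cost $O(s^{r/2})$.*

*Proof.* If $\lambda_{h'}(I)\le\gamma\sqrt s$, then $I$ passes in round 4.

Otherwise choose $D\subseteq I$ with $d_{h'}(D)>\gamma\sqrt s$. Since $d_h\ge d_{h'}$, Lemma 11(b) shows that $D$ was rejected in round 2. If $D$ contains a member of $\mathcal B$, then $I$ is certified in round 3.

So suppose that $D$ contains some $C\in\mathcal A$. If $|D|\le r-2$, every term $D+v$ has at most $a-1$ variables outside $C$ and belongs to $h'$. This contradicts $d_{h'}(D)>0$. Hence $|D|=r-1$. By Lemma 13, $D\in\mathcal L$, and $I$ is certified in round 4.

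The first two rounds cost $s^a$. The third costs $s\cdot s^{a-1}+\sqrt s\cdot s^{a-1/2}=O(s^a)$. The family $\mathcal L$ has $O(\sqrt s\cdot\sqrt s)$ members, each of size $r-1$. So the fourth round costs $s^2+s^a=O(s^a)$. ∎

All decoding steps examine only sets of constant size and take polynomial time. This completes the proof of Theorem 1.

### 4.3 Learning with Many Variables

*Proof of Corollary 2.* We use the standard reduction by hashing variables; see [1, 3]. Assign each variable independently to one of $100(rs)^2$ buckets. With probability at least $0.99$, no bucket receives two relevant variables.

Giving all variables in a bucket the same value defines an $s$-term $r$-MDNF on the buckets. By Theorem 1, it can be learned in $k$ rounds with $O(Q_k\log(rs))$ queries.

For each relevant bucket $B$, choose a term that contains it. Set the other buckets of that term to $1$, and all buckets outside the term to $0$. The target now equals the unique relevant variable of $B$. The bits of its index can be read with $\lceil\log_2n\rceil$ non-adaptive queries. All the at most $rs$ relevant buckets are handled in one round. ∎

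## 5 Conclusion and Open Problems

We determined the randomized query complexity of learning $s$-term $r$-MDNF, up to a factor $O(\log n)$, for every number of rounds when either parameter is constant. To reach the adaptive exponent, three rounds are necessary and sufficient for constant $s\ge2$ and for $r=2$. Four are necessary and sufficient for constant $r\ge3$.

For constant $r$, multiplying our sample sizes by $O(s)$ makes the failure probability smaller than the reciprocal of the number of targets. Fixing the coins then gives non-explicit deterministic $k$-round algorithms with $O(sQ_k\log n)$ queries. We do not determine the exact deterministic exponents.

Our constants depend on the smaller of $r$ and $s$. Another question is the exact cost of two, three and four rounds when both parameters grow.
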